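# The Value of a Data Flow

Claude

*Autonomous unpublished manuscript*

## An Exact Law of Scale and Scope for High-Dimensional Regression with Drifting Coefficients

**Abstract**

This paper finds the long-run value of a flow of data when the relationship to be predicted keeps changing. A Bayesian firm faces a linear regression with many independent Gaussian covariates and Gaussian noise. The coefficients follow independent stationary processes of finitely many known types. These processes have finite fourth moments and are continuous in mean square, but need not be Gaussian or Markov. In the high-dimensional limit, the firm's forecast error solves a minimization problem in one variable. The formula has three consequences. (i) Covariates exhibit economies of scope under every such law of motion, although this can fail in a static sample. (ii) The elasticity of value with respect to scope is an explicit function of current accuracy and the elasticity of error with respect to scale. The function is the same for every law of motion. (iii) Observations have diminishing returns when coefficients are Ornstein–Uhlenbeck processes. When coefficients switch between two values, or are Gaussian with a flat spectrum on a bounded band, low noise creates a minimum efficient scale instead.

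**JEL Classification:** C11, C32, D83, L12, L40.

**Keywords:** Value of Data, Data Flows, Economies of Scope, Returns to Scale, Filtering.

## 1 Introduction

Platforms predict moving targets. Tastes shift, fraud adapts, and the attributes that explained last year's purchases explain less of this year's. A platform never finishes learning, and its accuracy depends on how fast data arrive relative to how fast they become obsolete. The policy debate on data advantages therefore turns on the value of a *flow* of data.

Rizzi (2025) values a *stock* of data. In a Bayesian regression with fixed Gaussian coefficients, he separates scale, the number of observations, from scope, the number of covariates. He finds diminishing returns to scale and, with enough observations, increasing returns to scope. He closes by calling for a dynamic theory and for a valuation formula that can be taken to data. This paper asks what a flow of data is worth, and which of the static laws hold for flows.

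I keep Rizzi's independent Gaussian covariates, quadratic loss and high-dimensional limit, and use the same covariates for training and prediction. Each coefficient now follows its own stationary process, independently of the others and subject to mild regularity conditions. Observations arrive at rate $n$ per potential covariate. Let $\sigma^2$ be the variance that the firm's covariates cannot explain. Let $c(s)$ be the total error from tracking each coefficient separately with a Brownian signal of precision $s$. Theorem 1 shows that the long-run forecast error $R$ satisfies

$$
\log R=\min_{r>0}\left\{\log r+\frac{\sigma^2+c(n/r)}{r}-1\right\}.
$$

The firm's posterior couples all its coefficients, and in general it has no finite-dimensional sufficient statistic. Its accuracy nevertheless depends only on one-dimensional filtering errors. Three findings follow.

First, *economies of scope hold for every law of motion in the model*. The marginal value of a covariate weakly rises with every other covariate the firm records. The static model has no such general law: I give a static example with binary coefficients in which it fails.

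Second, *returns to scale determine returns to scope*. Normalize the variance of the outcome to one, so that the value of data is $V=1-R$. If one percent more flow lowers the error by $\eta$ percent, then one percent more covariates raises the value by

$$
1+\eta+\frac{e^{\eta}-1-\eta}{V}
$$

percent. No feature of the coefficient processes appears in this expression.

Third, *the law of large numbers does not imply diminishing returns to a flow*. Returns diminish when the coefficients are Ornstein–Uhlenbeck processes. When they switch between two values, the low-noise limit has a threshold at two observations per switch. The error is bounded away from zero up to the threshold and vanishes above it. With Gaussian coefficients that have a flat spectrum on a bounded band, the low-noise value is strictly convex in the flow all the way up to a similar threshold.

I apply these findings to entry, mergers and data pools. In particular, the slope of an integrated firm's learning curve bounds the value lost in any division of its covariates between two firms.

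**Roadmap.** Section 2 sets up the model. Section 3 gives the valuation formula. Section 4 derives the returns to scale and scope. Section 5 contains the applications, and Section 6 concludes. Proofs are in Appendix A.

**Related Literature.** The questions and the static benchmark come from Rizzi (2025). Farboodi and Veldkamp (2025) model data as signals about a moving state. The function $c$ is a primitive of that kind, and Theorem 1 converts it into the value of regression data. Valavi et al. (2022) argue that obsolescence makes flows more important than stocks.

Regression with drifting coefficients is classical (Cooley and Prescott 1976). Guo and Ljung (1995) approximate the error of tracking algorithms in fixed dimension. In high dimensions, Vicente, Kinouchi, and Caticha (1998) optimize within a class of online rules, and Ziniel and Schniter (2013) propose a message-passing algorithm. The closest work I know on the Bayesian steady state is Vakili and Hassibi (2008). They study the Gaussian Markov case through equations for the limiting spectrum of random Riccati recursions. Hachem, Moustakas, and Pastur (2015) compute information rates of related Gaussian channels. To my knowledge, the scalar formula for the forecast error under general dynamics is new, as is the law linking scale to scope. The threshold in the third finding is related to the Nyquist rate, to noisy prediction of band-limited processes (Lapidoth 2005), and to the thresholds of Wu and Verdú (2012).

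The proof borrows several ideas. Reading a forecast error from an entropy rate is the idea behind the Kolmogorov–Szegő formula. The information in a static regression with a general independent prior was predicted by Tanaka (2002) and Guo and Verdú (2005), and established by Reeves and Pfister (2019) and Barbier et al. (2020). My Lemmas 2 and 3 are conditional versions of that result. They add one observation at a time, as Reeves and Pfister do, along an adaptive path in the manner of Barbier and Macris (2019). The additional work here links successive dates, passes to an infinite history, and recovers the error in forecasting the present.

## 2 Model Setup

### 2.1 Data-Generating Process

There are $Z$ potential covariates. Individual $i\in\mathbb Z$ arrives at date $\tau_i=i/(nZ)$, where $n>0$ is the ***flow***. Her outcome is

$$
y_i=\sum_{k=1}^{Z}\beta_k(\tau_i)\,x_{ik}+u_i .
$$

**Covariates and errors.** The $x_{ik}$ are i.i.d. $\mathcal N(0,1/Z)$. The $u_i$ are i.i.d. $\mathcal N(0,\sigma_0^2)$, with $\sigma_0^2>0$. Covariates, errors and coefficients are mutually independent.

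**Parameters.** Each covariate has one of finitely many types $j$. The share of type $j$ converges to $\bar t_j$ as $Z\to\infty$.

**Assumption 1.** *The processes $\beta_k(\cdot)$ are independent across $k$, and the law of $\beta_k$ depends only on its type. Each process is measurable, strictly stationary, centered and continuous in mean square, and has a finite fourth moment.*

Write $a_j>0$ for the variance of a coefficient of type $j$. Types can differ in importance, in speed, and in whether they move smoothly, diffuse or jump. Unless stated otherwise, I normalize the limiting variance of the outcome: $\sigma_0^2+\sum_j\bar t_ja_j=1$.

### 2.2 Observed Data

The firm records a set $\mathcal T$ of covariates. The number of recorded covariates of type $j$, divided by $Z$, converges to $t_j$. The vector $t=(t_j)_j$ is the firm's ***scope***. The ***residual variance*** is

$$
\sigma^2=\sigma^2(t)\equiv\sigma_0^2+\sum_j(\bar t_j-t_j)a_j=1-\sum_jt_ja_j .
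$$

Let $x_i=(x_{ik})_{k\in\mathcal T}$. A firm with a history of length $N\in\mathbb N\cup\{\infty\}$ observes $(y_i,x_i)$ for the $N$ individuals preceding individual $0$. It also observes $x_0$.

### 2.3 Firm's Problem

The firm knows the model and the type of each covariate. It predicts $y_0$ under quadratic loss, so it uses the exact posterior mean. Its ***forecast error*** is

$$
R_Z(N)\equiv\mathbb E\Big[\big(y_0-\mathbb E[y_0\mid x_0,(y_i,x_i)_{-N\le i<0}]\big)^2\Big].
$$

The value of its data is $\operatorname{Var}(y_0)-R_Z(N)$.

## 3 Prediction

### 3.1 One Coefficient at a Time

Consider an agent who tracks a single coefficient $\beta$ of type $j$. She observes

$$
dY(\tau)=\sqrt s\,\beta(\tau)\,d\tau+dW(\tau), \tag{1}
$$

where $W$ is an independent Brownian motion.

**Definition 1.** The ***tracking error*** $c_j(s)$ is the minimum mean squared error in estimating $\beta(0)$ from the increments of $Y$ on $(-\infty,0]$. The ***tracking value*** is $v_j(s)\equiv a_j-c_j(s)$. The total tracking error is $c(s)\equiv\sum_jt_jc_j(s)$.

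Three classical cases will be used. The formulas can be found in Guo, Shamai, and Verdú (2005).

- **Diffusive coefficients.** If $\beta$ is an Ornstein–Uhlenbeck process, that is, Gaussian with covariance $a_je^{-\lambda_j|\tau|}$ and $\lambda_j>0$, then
$$
c_j(s)=\frac{2a_j}{1+q_j},\qquad q_j\equiv\sqrt{1+2a_js/\lambda_j}. \tag{2}
$$
- **Band-limited coefficients.** If $\beta$ is Gaussian with a flat spectrum on $[-\pi B_j,\pi B_j]$, then
$$
s\,c_j(s)=B_j\log(1+a_js/B_j). \tag{3}
$$
- **Switching coefficients.** If $\beta=\pm\sqrt{a_j}$ changes sign at Poisson rate $\lambda_j>0$, then (Wonham 1965)
$$
c_j(s)=a_j\,\frac{\int_1^\infty z^{-1/2}(z-1)^{-1/2}e^{-\zeta z}\,dz}{\int_1^\infty z^{1/2}(z-1)^{-1/2}e^{-\zeta z}\,dz},\qquad \zeta\equiv\frac{2\lambda_j}{a_js}. \tag{4}
$$

### 3.2 The Value of a Flow

**Theorem 1 (Value of a Flow).** *Under Assumption 1, define $R=R(n,t)$ by*

$$
\log R=\min_{r>0}\left\{\log r+\frac{\sigma^2+c(n/r)}{r}-1\right\}. \tag{5}
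$$

*For every $\varepsilon>0$ there is $T<\infty$ such that, for all sufficiently large $Z$,*

$$
|R_Z(N)-R|\le\varepsilon\qquad\text{for every }N\ge nTZ,\text{ including }N=\infty .
$$

*In particular, $R_Z(\infty)\to R$. These conclusions do not require the normalization of the outcome's variance.*

The ***value of the flow*** is $V(n,t)\equiv1-R(n,t)$.

To interpret (5), suppose that everything the firm cannot explain acted as noise of variance $r$. The flow would then give a signal of precision $n/r$ about each coefficient. This suggests the equation $r=\sigma^2+c(n/r)$, the direct analogue of the static fixed point. Substituting a solution into (5) shows that this guess is an upper bound on $R$.

Intuitively, the guess overlooks that the firm can reread its archive. New observations improve its estimates of past coefficients, which removes noise from old observations, which in turn improves its estimates of current coefficients. The minimization in (5) accounts for this feedback.

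## 4 Returns to Scale and Scope

Formula (5) defines $V$ for all $t\ge0$ with $\sigma^2(t)>0$. The minimizer need not be unique, so all derivatives in this section are right derivatives.

**Definition 2.** The ***scale elasticity*** and, when $V>0$, the ***scope elasticity*** are

$$
\eta\equiv-\frac{\partial\log R}{\partial\log n},\qquad \mathcal E\equiv\frac1V\sum_jt_j\frac{\partial V}{\partial t_j}.
$$

### 4.1 Marginal Value of Covariates

**Theorem 2 (Law of Scale and Scope).** *Under Assumption 1, these derivatives exist, $\eta\ge0$, and the following hold.*

1. *The marginal value of covariates of type $j$ is*
$$
\frac{\partial V}{\partial t_j}=e^{\eta}\,v_j\!\left(\frac{ne^{\eta}}{R}\right). \tag{6}
$$
2. *This marginal value is nondecreasing in every coordinate of $t$. Hence, for vectors $d,d'\ge0$ with $\sigma^2(t+d+d')>0$,*
$$
V(n,t+d+d')-V(n,t+d')\ \ge\ V(n,t+d)-V(n,t).
$$
3. *Whenever $V>0$,*
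$$
\mathcal E=1+\eta+\frac{e^{\eta}-1-\eta}{V}. \tag{7}
$$

By (6), a covariate is worth its tracking value times a multiplier $e^\eta$, which reflects its help in learning the other coefficients. The multiplier is the same for all types and can be read from the learning curve.

Equation (7) ties the two margins together. Returns to scope are locally increasing ($\mathcal E>1$) exactly when the marginal value of flow is positive ($\eta>0$). For comparison, Rizzi's fixed point without irreducible noise reads $V=tn/(n+1-V)$, where $n$ is the sample size per potential covariate. Differentiating it gives $\mathcal E=1+\eta$. In a flow, the elasticity of scope is larger by the last term of (7).

Part 2 requires no Gaussian assumption on the coefficients. The corresponding statement for a static sample is false.

**Proposition 1 (Static Diseconomies of Scope).** *Suppose that there is one type, whose coefficients are constant over time and equal to $\pm\sqrt{1-\sigma_0^2}$ with equal probability. Let $N/Z\to n\in(0,\infty)$, and let $V_Z(t)$ be the value of recording $\lfloor tZ\rfloor$ covariates. If $\sigma_0^2=\varepsilon$ is small enough, then for all large $Z$,*

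$$
V_Z(1-\varepsilon)>2\varepsilon\,V_Z(1/2)+(1-2\varepsilon)\,V_Z(1),
$$

*with a gap bounded away from zero as $Z\to\infty$.*

In this example the firm learns its coefficients almost perfectly before it has collected every covariate, so the last covariates produce almost no spillovers.

### 4.2 Marginal Value of Observations

Returns to scale depend on how the coefficients move. I begin with the diffusive case.

**Proposition 2 (Diffusive Coefficients).** *Suppose that every type is diffusive and $t\ne0$.*

1. *$V$ is strictly concave in $n$, and $0<\eta<1$. In particular, the multiplier in (6) is less than $e$.*
2. *Suppose in addition that there is one type. If $\sigma^2\ge1/3$, then $\partial V/\partial t$ increases with $n$ at every flow. If $\sigma^2<1/3$, it increases up to a unique flow and decreases thereafter.*

Rizzi finds that covariates and observations turn from complements into substitutes as data become abundant. With one diffusive type, this reversal occurs if and only if the recorded covariates account for more than two thirds of the variance of the outcome.

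Other laws of motion overturn diminishing returns. For the next result, hold the coefficient processes fixed, set $t=\bar t$ with $\sum_jt_ja_j=1$, and let $\sigma^2=\sigma_0^2$ tend to zero. The outcome then has variance $1+\sigma^2$, and $V=1+\sigma^2-R$.

**Proposition 3 (Minimum Efficient Scale).** *In this setting, suppose that $s\,c(s)-n^*\log(1+s)$ is bounded on $[0,\infty)$ for some $n^*>0$.*

1. *There is $\underline R>0$ such that $R\ge\underline R$ for all $n\le n^*$ and all $\sigma^2>0$. For each $n>n^*$, $R\to0$ as $\sigma^2\to0$.*
2. *The hypothesis holds with $n^*=2\sum_jt_j\lambda_j$ if all types are switching. It holds with $n^*=\sum_jt_jB_j$ if all types are band-limited.*
3. *With one band-limited type and $z\equiv n/n^*<1$,*
$$
\lim_{\sigma^2\to0}V=1-\frac{(1-z)^{1-1/z}}{e}.
$$
*This limit is strictly convex in $z$ and rises from $0$ to $1-1/e$. For $n>n^*$ the limit is $1$.*

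By part 1, value per observation is higher at a flow slightly above $n^*$ than at $n^*$, provided that noise is small. Part 3 shows that increasing returns can arise in a fully Gaussian specification. They require neither fixed costs nor feedback through demand.

## 5 Applications

### 5.1 Entry

Consider an incumbent with an infinite archive and an entrant with the same flow and scope. By Theorem 1, the entrant comes within any given margin of the incumbent's accuracy after a time that stays bounded as the number of covariates grows. In this model an archive gives only a temporary advantage.

An advantage in flow is permanent. Under the conditions of Proposition 3, it can also be large when the flows are close. If the entrant is just below $n^*$ and the incumbent just above, the gap in their errors is at least $\underline R$ in the low-noise limit.

### 5.2 Acquisitions and Divestitures

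By Theorem 2, adding to a firm's covariates weakly raises its willingness to pay for a further block. Rizzi's natural monopsony argument therefore extends to every law of motion in Assumption 1. The same theorem bounds the gains from integration.

**Corollary 1 (Gains from Integration).** *Let $t=t^A+t^B$ with $t^A,t^B\ge0$. Let $V$ and $\eta$ be the value and scale elasticity of the integrated firm. Then*

$$
0\ \le\ V(n,t)-V(n,t^A)-V(n,t^B)\ \le\ \eta V+e^{\eta}-1-\eta .
$$

The bound requires no knowledge of how the covariates would be divided. If the integrated firm explains half of the variance and $\eta=0.1$, no division in two lowers total value by more than $0.056$. Within the model, a firm cannot maintain both that its error is insensitive to its flow and that separating its covariates would destroy large efficiencies.

### 5.3 Data Pools

Suppose that two owners with the same covariates pool their flows, raising the flow from $n$ to $2n$. With diffusive coefficients, $V(2n,t)<2V(n,t)$. Their data are substitutes, as in the static model.

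Now take the setting of Proposition 3(3), with $2n<n^*$. Strict convexity gives $V(2n,t)>2V(n,t)$ when noise is small. This is the inequality under which Rizzi, following Lerner and Tirole (2004), finds that a pool lowers prices. The assessment of a pool of observations thus depends on how the predicted relationship changes over time.

## 6 Conclusion

In a high-dimensional regression with independent Gaussian covariates and independently drifting coefficients, the value of a flow of data reduces to a problem in one variable. Economies of scope hold under every law of motion considered, and their size follows from the level and slope of the learning curve. Diminishing returns to observations hold under some laws of motion and fail under others.

Equation (7) has no free parameters, so it can be tested by varying the flow and the covariates available to a forecaster. Several extensions remain open. I have not treated correlated covariates, or different covariates for training and prediction. I have also assumed exact Bayesian updating, which may be computationally hard when coefficients are not Gaussian. Whether an archive can give a permanent advantage to a firm with limited computing power is a natural next question.

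## A Proofs

Write $h$ for differential entropy and $I$ for mutual information, both in nats, and let $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. Constants $C$ do not depend on $Z$, and $o(1)$ refers to $Z\to\infty$.

### A.1 Signals in Gaussian Noise

Let $\theta$ be a square-integrable random vector, $D$ any data, and $W$ a Brownian motion independent of both. Call $Y_s=s\theta+W_s$ a *signal of precision $s$*. Let $m_s$ and $\Sigma_s$ be the posterior mean and covariance of $\theta$ given $(D,Y_s)$. I use three published facts.

**(F1)** (Guo, Shamai, and Verdú 2005.) The identity $2I(\theta;Y_s\mid D)=\int_0^s\mathbb E|\theta-m_{s'}|^2ds'$ holds, and the integrand is nonincreasing.

**(F2)** (Liptser and Shiryaev 2001, Chapters 7–8.) The process $m_s$ is a martingale with $\mathbb E|m_s-m_0|^2=\int_0^s\mathbb E\operatorname{tr}\Sigma_{s'}^2\,ds'$. Moreover,

$$
\log\frac{p(Y_s\mid\theta)}{p(Y_s\mid D)}=\int_0^s(\theta-m_{s'})\cdot dW_{s'}+\frac12\int_0^s|\theta-m_{s'}|^2ds'. \tag{8}
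$$

**(F3)** (Duncan 1970.) For the signal (1) on $[0,T]$, $2I(\beta;Y)$ equals $s$ times the integral over $[0,T]$ of the mean squared filtering error.

By stationarity and martingale convergence, (F3) gives

$$
\lim_{T\to\infty}\frac2TI(\beta;Y)=\mathcal I_j(s)\equiv s\,c_j(s).
$$

Put $\mathcal I=\sum_jt_j\mathcal I_j$ and $\psi(w)=\sigma^2w-1-\log(\sigma^2w)$. Setting $w=1/r$ turns (5) into

$$
\log(R/\sigma^2)=\min_{0<w\le1/\sigma^2}\{\mathcal I(nw)/n+\psi(w)\}. \tag{9}
$$

The restriction on $w$ is harmless because both terms are nondecreasing beyond $1/\sigma^2$.

The first lemma is a variant of the continuity estimate of Polyanskiy and Wu (2016).

**Lemma 1 (Continuity).** *Let $f,f'$ be square-integrable random elements of $\mathbb R^N$ or of $L^2[0,T]$. Let $Y,Y'$ be obtained by adding standard white noise independent of $(f,f',D)$. Then*

$$
|I(f;Y\mid D)-I(f';Y'\mid D)|\le2\max(\|f\|,\|f'\|)\,\|f-f'\|.
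$$

*Proof.* Use the same noise for both outputs. Given $D$, the log-density of $Y$ relative to pure noise is $\Lambda(Y)=\log\tilde{\mathbb E}\exp(\langle\tilde f,Y\rangle-|\tilde f|^2/2)$, where $\tilde f$ is drawn from the law of $f$ given $D$. Thus

$$
I(f;Y\mid D)=\tfrac12\|f\|^2-\mathbb E\Lambda(Y),\qquad I(f';Y'\mid D)\le\tfrac12\|f'\|^2-\mathbb E\Lambda(Y'),
$$

where the inequality holds because relative entropy is nonnegative. Jensen's inequality under the posterior gives $\Lambda(Y')-\Lambda(Y)\ge\langle\mathbb E[f\mid D,Y],f'-f\rangle$. Hence the second information exceeds the first by at most $\frac12(\|f'\|^2-\|f\|^2)+\|f\|\,\|f-f'\|$. Exchanging $f$ and $f'$ completes the proof. □

### A.2 The Next Observation Is Almost Gaussian

Call $(\theta,D)$ ***$K$-admissible*** if $\theta\in\mathbb R^Z$ and $D=(y,S_1,\dots,S_Z)$, where:

- $y=u+\sum_kz_k\in\mathbb R^N$, with $N\le KZ$, $u\sim\mathcal N(0,\varsigma^2\mathrm{Id})$ and $\varsigma^2\ge1/K$;
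- the triples $(z_k,\theta_k,S_k)$ are independent of each other and of $u$;
- $\mathbb Ez_kz_k^\top\preceq(K/Z)\mathrm{Id}$, $\mathbb E|z_k|^4\le K$ and $\mathbb E\theta_k^4\le K$.

Any $O(Z)$ observations from the model are admissible. Take $z_k=(\beta_k(\tau_i)x_{ik})_i$. For $k\in\mathcal T$, let $\theta_k$ be the value of $\beta_k$ at some date, and let $S_k$ contain $(x_{ik})_i$ and any signals about $\beta_k$ alone. For $k\notin\mathcal T$, let $\theta_k=0$ and let $S_k$ be constant.

Put $\ell_s=|\theta-m_s|^2/Z$ and $\bar\ell(s)=\mathbb E\ell_s$. Let $x\sim\mathcal N(0,\mathrm{Id}/Z)$ and $g\sim\mathcal N(0,1)$ be independent of each other and of everything else. Define

$$
\Gamma(s)=\tfrac12\log\big(1+\bar\ell(s)/\sigma^2\big)-I(\theta;\,x\cdot\theta+\sigma g\mid D,Y_s,x). \tag{10}
$$

Gaussian laws maximize entropy at a given variance, so $0\le\Gamma\le C$.

**Lemma 2 (Gaussian Forecasts).** *For fixed $K$ and $\bar s$, $\int_0^{\bar s}\Gamma(s)\,ds\to0$ uniformly over $K$-admissible pairs.*

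*Proof.* **Step 1: The variable $L=\log p(y\mid S)$ has variance at most $CZ$.** Here $S=(S_k)_k$. Let $p_k$ be the density of $y-z_k$ given $(S_l)_{l\ne k}$, and put $L_k=\log p_k(y-z_k)$. This variable does not depend on the $k$th triple.

Since $e^{L_k}$ is the density of $y$ given $(S,z_k)$, we have $\mathbb Ee^{L-L_k}=1$. Hence $\mathbb E(L-L_k)_+^2\le2$.

For the negative part, write $e^L=\tilde{\mathbb E}\,p_k(y-\tilde z_k)$, where $\tilde z_k$ is drawn from the law of $z_k$ given $S_k$. The function $\log p_k+|\cdot|^2/(2\varsigma^2)$ is convex. Together with Jensen's inequality, this gives

$$
L-L_k\ge\rho\cdot\big(z_k-\mathbb E[z_k\mid S_k]\big)-\frac{\tilde{\mathbb E}|z_k-\tilde z_k|^2}{2\varsigma^2},\qquad\rho=\nabla\log p_k(y-z_k).
$$

The vector $\rho$ is a conditional expectation of $-u/\varsigma^2$, so $\mathbb E|\rho|^2\le N/\varsigma^2$. It is independent of the $k$th triple. The first term on the right therefore has second moment at most $KN/(Z\varsigma^2)$. The second has bounded second moment because $\mathbb E|z_k|^4\le K$. Thus $\mathbb E(L-L_k)^2\le C$.

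Similarly, $\mathbb E|\nabla_uL|^2\le N/\varsigma^2$. The Efron–Stein inequality, with the Gaussian Poincaré inequality applied to the block $u$, gives

$$
\operatorname{Var}L\le\varsigma^2\,\mathbb E|\nabla_uL|^2+\sum_k\mathbb E(L-L_k)^2\le CZ.
$$

**Step 2: The loss concentrates.** By Bayes' rule, the left side of (8) equals

$$
\sum_k\log\frac{p(Y_{s,k}\mid\theta_k)}{p(Y_{s,k}\mid S_k)}-\log p(y\mid S,Y_s)+\log p(y\mid S).
$$

The summands are independent. They have bounded variance, by (8) in one dimension and the fourth-moment bound. Step 1 applies to each of the last two terms, since $Y_{s,k}$ can be included in $S_k$. The stochastic integral in (8) also has variance at most $CZ$. Consequently,

$$
\mathbb E\left|\int_0^s\big(\ell_{s'}-\bar\ell(s')\big)\,ds'\right|\le CZ^{-1/2}\qquad(s\le\bar s+1).
$$

Let $0<\delta\le1$ and $s'\in[s,s+\delta]$. The martingale property gives $\mathbb E|m_{s'}-m_s|^2/Z=\bar\ell(s)-\bar\ell(s')$. By Cauchy–Schwarz, $\mathbb E|\ell_{s'}-\ell_s|\le C(\bar\ell(s)-\bar\ell(s+\delta))^{1/2}$. Comparing $\ell_s$ with its average over $[s,s+\delta]$ yields

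$$
\mathbb E|\ell_s-\bar\ell(s)|\le C\big(\bar\ell(s)-\bar\ell(s+\delta)\big)^{1/2}+\frac{C}{\delta\sqrt Z}.
$$

Also, $\int_0^{\bar s}(\bar\ell(s)-\bar\ell(s+\delta))\,ds\le\delta\bar\ell(0)$. Taking $\delta=Z^{-1/3}$ gives $\int_0^{\bar s}\mathbb E|\ell_s-\bar\ell(s)|\,ds\le CZ^{-1/6}$.

Let $\tilde\theta$ be a second, conditionally independent draw from the posterior, and put $O_s=(\theta-m_s)\cdot(\tilde\theta-m_s)/Z$. Then $\mathbb EO_s^2=\mathbb E\operatorname{tr}\Sigma_s^2/Z^2$, whose integral is at most $C/Z$ by (F2). Therefore

$$
\chi(s)\equiv\mathbb E|\ell_s-\bar\ell(s)|+\mathbb E|O_s|\qquad\text{satisfies}\qquad\int_0^{\bar s}\chi(s)\,ds\le CZ^{-1/6}. \tag{11}
$$

**Step 3: Small $\chi$ implies small $\Gamma$.** This is the projection argument of Diaconis and Freedman (1984). Take any sequence of admissible pairs and precisions along which $\chi\to0$. Pass to a subsequence on which $\bar\ell\to b$.

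Let $\xi=x\cdot(\theta-m_s)$, and let $\varphi$ be its characteristic function given $(D,Y_s,x)$. Integrating over $x$ gives

$$
\mathbb E\varphi(\zeta)=\mathbb Ee^{-\zeta^2\ell_s/2}\to e^{-\zeta^2b/2},\qquad\mathbb E|\varphi(\zeta)|^2=\mathbb Ee^{-\zeta^2|\theta-\tilde\theta|^2/(2Z)}\to e^{-\zeta^2b}.
$$

Thus $\varphi(\zeta)\to e^{-\zeta^2b/2}$ in probability for every $\zeta$. The conditional law of $\xi$ therefore converges weakly, in probability, to $\mathcal N(0,b)$.

The functional $I(\xi;\xi+\sigma g)$ is nonnegative and weakly lower semicontinuous in the law of $\xi$, because relative entropy is. The information in (10) thus has lower limit at least $\frac12\log(1+b/\sigma^2)$, and $\Gamma\to0$.

It follows that $\Gamma$ is uniformly small when $\chi$ is small. Since $\Gamma$ is bounded, (11) and Markov's inequality complete the proof. □

### A.3 Exchanging Observations for Signals

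**Lemma 3 (Exchange).** *Let $(\theta,D)$ be $K$-admissible with $\varsigma=\sigma$. Let $D_l$ consist of $D$ and $l$ fresh observations $(x,\,x\cdot\theta+\sigma g)$. Put $J_l(s)=\frac2ZI(\theta;D_l,Y_s\mid D)$. If $N'\le KZ$ and $\alpha=N'/Z$, then*

$$
J_{N'}(0)=\min_{0<w\le1/\sigma^2}\{J_0(\alpha w)+\alpha\psi(w)\}+o(1),
$$

*uniformly over such pairs and such $N'$.*

*Proof.* All the pairs $(\theta,D_l)$ with $l\le N'$ are admissible for one larger constant. Index $\bar\ell$ and $\Gamma$ by $l$. By (F1), $J_l$ is nondecreasing and concave, with slope $\bar\ell_l\le C$. The chain rule gives

$$
J_{l+1}(s)-J_l(s)=\frac1Z\Big[\log\big(1+\bar\ell_l(s)/\sigma^2\big)-2\Gamma_l(s)\Big]. \tag{12}
$$

For $b\ge0$ we have $\log(1+b/\sigma^2)\le wb+\psi(w)$, with equality at $w=1/(\sigma^2+b)$. Fix $\delta\in(0,1)$ and let $s\in[0,\delta]$.

**Upper bound.** Fix $w\le1/\sigma^2$ and put $s_l=s+(N'-l)w/Z$. By (12) and concavity,

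$$
J_{l+1}(s_{l+1})\le J_l(s_l)+\frac{\psi(w)}Z+\frac wZ\big[\bar\ell_l(s_{l+1})-\bar\ell_l(s_l)\big].
$$

The integral of the bracket over $s\in[0,\delta]$ is at most $w\bar\ell_l(0)/Z$. Summing over $l$ and averaging over $s$ gives

$$
J_{N'}(0)\le J_0(\alpha w)+\alpha\psi(w)+C\delta+\frac C{\delta Z}.
$$

**Lower bound.** Put $s_{N'}=s$ and define, backwards,

$$
w_l=\frac1{\sigma^2+\bar\ell_l(s_{l+1})},\qquad s_l=s_{l+1}+\frac{w_l}Z.
$$

Concavity gives $J_l(s_l)\le J_l(s_{l+1})+w_l\bar\ell_l(s_{l+1})/Z$. Hence (12) implies

$$
J_{l+1}(s_{l+1})\ge J_l(s_l)+\frac{\psi(w_l)-2\Gamma_l(s_{l+1})}Z.
$$

Let $\bar w$ be the average of the $w_l$. Since $\psi$ is convex and $J_0$ is nondecreasing,

$$
J_{N'}(s)\ge J_0(\alpha\bar w)+\alpha\psi(\bar w)-\frac2Z\sum_{l<N'}\Gamma_l(s_{l+1}). \tag{13}
$$

Each $w_l$ is nondecreasing in $s_{l+1}$. The map $s\mapsto s_{l+1}$ is therefore increasing and does not shrink distances. Its values lie in $[0,1+K/\sigma^2]$. It follows from Lemma 2 that

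$$
\int_0^\delta\Gamma_l(s_{l+1})\,ds\le\int_0^{1+K/\sigma^2}\Gamma_l(s')\,ds'=o(1),
$$

uniformly in $l$. Averaging (13) over $s$ shows that $J_{N'}(0)$ is at least the stated minimum less $C\delta+o(1)/\delta$. In both bounds, let $Z\to\infty$ and then $\delta\to0$. □

### A.4 Proof of Theorem 1

Let $D_i=(y_l,x_l)_{0\le l<i}$ and $h_Z(i)=h(y_i\mid D_i,x_i)$. By stationarity, $R_Z(i)$ is the error in predicting $y_i$ from $(D_i,x_i)$, and $h_Z(i)$ decreases to a limit $h_Z(\infty)$. The chain rule gives

$$
H_Z(N)\equiv h(y_0,\dots,y_{N-1}\mid x_0,\dots,x_{N-1})=\sum_{i<N}h_Z(i).
$$

Put $h^*=\frac12\log(2\pi eR)$. Steps 1–4 compute the entropy rate, and Step 5 converts it into a forecast error.

**Step 1: Freeze the coefficients within periods.** The unrecorded covariates contribute $\sqrt{Q_i}\,g_i$ to $y_i$, where $Q_i=\sum_{k\notin\mathcal T}\beta_k(\tau_i)^2/Z$. The $g_i$ are i.i.d. standard normal and independent of the coefficients, the recorded covariates and the errors. Put $\bar Q=\sigma^2-\sigma_0^2$. By the law of large numbers, uniformly in $i$,

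$$
\mathbb E\big(\sqrt{Q_i}-\sqrt{\bar Q}\big)^2\le\mathbb E|Q_i-\bar Q|\to0.
$$

Fix $\Delta>0$. Call $[(p-1)\Delta,p\Delta)$ period $p$, and let $\theta^p$ be the vector of recorded coefficients at its start. For individuals in period $p$ define

$$
y_i^\Delta=x_i\cdot\theta^p+\sqrt{\bar Q}\,g_i+u_i .
$$

The noise in these frozen outcomes is i.i.d. $\mathcal N(0,\sigma^2)$.

Let $\omega(\Delta)$ be the supremum of $\|\beta(\tau)-\beta(0)\|$ over all types and all $|\tau|\le\Delta$. By Assumption 1, $\omega(\Delta)\to0$ as $\Delta\to0$. We have $\|y_i-y_i^\Delta\|\le\omega(\Delta)+o(1)$. Apply Lemma 1, with $u/\sigma_0$ as the white noise and the recorded covariates as $D$. It shows that freezing changes $H_Z(N)/N$ by at most

$$
C\omega(\Delta)+o(1), \tag{14}
$$

uniformly in $N$, with $C$ independent of $\Delta$.

**Step 2: Finitely many periods.** Put $\alpha=n\Delta$. Each period contains $\alpha Z+O(1)$ individuals. Let $F_Z(P)$ be $2/Z$ times the information about $(\theta^1,\dots,\theta^P)$ in the frozen observations of the first $P$ periods. If these periods contain $N$ individuals, the conditional entropy of their frozen outcomes is

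$$
\frac N2\log(2\pi e\sigma^2)+\frac Z2F_Z(P). \tag{15}
$$

For one coefficient of type $j$, let $I_{j,P}(s_1,\dots,s_P)$ be twice the information in independent signals of precisions $s_1,\dots,s_P$ about its $P$ frozen values. Put $I_P=\sum_jt_jI_{j,P}$.

Apply Lemma 3 to each period in turn. At period $p$, let $D$ contain the signals already substituted for earlier periods and the observations of later periods. The chain rule and the uniformity in Lemma 3 give

$$
F_Z(P)\to F(P)\equiv\min_{w\in(0,1/\sigma^2]^P}\Big\{I_P(\alpha w_1,\dots,\alpha w_P)+\alpha\sum_p\psi(w_p)\Big\}. \tag{16}
$$

The information terms have bounded slopes, so the minimizers stay bounded away from zero. The rounding of period sizes and type shares is therefore immaterial. By stationarity, (16) holds uniformly over all blocks of $P$ consecutive periods.

**Step 3: Constant precision is optimal in the long run.** Let $\mu_j(s)$ be the mean squared error about one frozen value when every period $p\in\mathbb Z$ supplies a signal of precision $s$. Put

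$$
\mathcal I_j^\Delta(s)=\int_0^s\mu_j(s')\,ds',\qquad\mathcal I^\Delta=\sum_jt_j\mathcal I_j^\Delta .
$$

Raise the precisions from zero to $(s_p)_p$ along the path $s'\mapsto(\min\{s_p,s'\})_p$. By (F1), the derivative of $I_{j,P}$ along this path is the sum of the errors in the periods with $s_p>s'$. No period has precision above $s'$, so each of these errors is at least $\mu_j(s')$. Integrating gives

$$
I_{j,P}(s_1,\dots,s_P)\ge\sum_p\mathcal I_j^\Delta(s_p). \tag{17}
$$

When all precisions equal $s'$, the error in a period far from both ends tends to $\mu_j(s')$, by martingale convergence. Dominated convergence then gives

$$
I_{j,P}(s,\dots,s)/P\to\mathcal I_j^\Delta(s)\qquad(P\to\infty). \tag{18}
$$

By (16)–(18),

$$
F(P)/P\to F^\Delta\equiv\min_{0<w\le1/\sigma^2}\{\mathcal I^\Delta(\alpha w)+\alpha\psi(w)\}.
$$

Observing the frozen coefficient through (1) is equivalent to receiving one signal of precision $s\Delta$ per period. Apply Lemma 1 on $L^2[0,P\Delta]$, divide by $P\Delta$, and let $P\to\infty$. This gives

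$$
\big|\mathcal I_j^\Delta(s\Delta)/\Delta-\mathcal I_j(s)\big|\le Cs\,\omega(\Delta). \tag{19}
$$

By (9), $F^\Delta/\alpha\to\log(R/\sigma^2)$ as $\Delta\to0$.

Now combine this with (14) and (15), choosing $\Delta$ small and then $P$ large. Since $h_Z(N)\le H_Z(N)/N$, for every $\varepsilon>0$ there is $T_0=P\Delta$ such that

$$
\limsup_Zh_Z(\lceil nT_0Z\rceil)\le h^*+\varepsilon. \tag{20}
$$

**Step 4: An infinite history.** I now show that

$$
\liminf_Zh_Z(\infty)\ge h^*. \tag{21}
$$

This requires a bound that is uniform in the number of periods.

Let $X_p$ be the matrix of recorded covariates in period $p$, and put $\bar s=(2+\sqrt\alpha)^2/\sigma^2$. Let $\tilde X_p=X_p$ if $\|X_p\|_{\rm op}^2\le\bar s\sigma^2$, and $\tilde X_p=0$ otherwise. The standard Gaussian tail bound for the operator norm gives $\mathbb E\|X_p-\tilde X_p\|_{\rm op}^2\to0$. By Lemma 1, replacing every $X_p$ by $\tilde X_p$ changes the normalized information per period by $o(1)$, uniformly in the number of periods.

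Let $U_p$ be $\theta^p$ plus independent $\mathcal N(0,\mathrm{Id}/\bar s)$ noise. Given the covariates, the modified outcomes of period $p$ can be generated from $U_p$. Multiply it by $\tilde X_p$ and add independent Gaussian noise with covariance $\sigma^2\mathrm{Id}-\tilde X_p\tilde X_p^\top/\bar s\succeq0$.

Group $MP$ periods into $M$ blocks of length $P$. Consider the sum of the information in the separate blocks minus the information in all of them together. Because the noise is independent across blocks, this difference is the relative entropy between the joint law of the blocks and the product of their laws, given the covariates. By data processing, it is at most the corresponding difference for the signals $U_p$. By (17), the latter, multiplied by $2/Z$, is at most

$$
M\big[I_P(\bar s,\dots,\bar s)-P\,\mathcal I^\Delta(\bar s)+o(1)\big],
$$

uniformly in $M$. Hence

$$
\liminf_Z\ \inf_M\frac{F_Z(MP)}{MP}\ge\frac{F(P)}P-\left[\frac{I_P(\bar s,\dots,\bar s)}P-\mathcal I^\Delta(\bar s)\right].
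$$

By Step 3, the right side tends to $F^\Delta$ as $P\to\infty$. Since $h_Z(\infty)=\lim_NH_Z(N)/N$, equations (14) and (15) give

$$
\liminf_Zh_Z(\infty)\ge\tfrac12\log(2\pi e\sigma^2)+\frac{F^\Delta}{2\alpha}-C\omega(\Delta).
$$

Letting $\Delta\to0$ proves (21).

**Step 5: From entropy to forecast error.** Gaussian laws maximize entropy, so $2\pi eR_Z(N)\ge e^{2h_Z(N)}\ge e^{2h_Z(\infty)}$ for finite $N$. Martingale convergence extends the bound to $N=\infty$. By (21),

$$
\liminf_ZR_Z(\infty)\ge R. \tag{22}
$$

For the upper bound, fix $\varepsilon>0$, take $T_0$ from (20), and put $N_0=\lceil nT_0Z\rceil$. Let $\theta$ be the vector of recorded coefficients at date $\tau_{N_0}$, and let $Y_s$ be a signal of precision $s$ about it. Fix $\delta\in(0,1)$, and consider the indices $N_0\le i<N_0+\lceil\delta Z\rceil$ and the precisions $s\le\delta^2$. By the chain rule and (F1),

$$
\sum_iI(y_i;Y_s\mid D_i,x_i)\le I(\theta;Y_s)\le C\delta^2Z.
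$$

Each pair $(\theta,D_i)$ is admissible. By Lemma 2, the average of $\Gamma_i(s)$ over $s\in[0,\delta^2]$ is $o(1)$, uniformly in $i$. There is therefore a pair $(i,s)$ with

$$
I(y_i;Y_s\mid D_i,x_i)+\Gamma_i(s)\le C\delta+o(1). \tag{23}
$$

Fix this pair, and put $y^\circ=x_i\cdot\theta+\sqrt{\bar Q}\,g_i+u_i$. Then $\|y_i-y^\circ\|\le\omega(\delta/n)+o(1)$. By (10), Lemma 1 and (23),

$$
\begin{aligned}
\tfrac12\log\big(2\pi e(\sigma^2+\bar\ell_i(s))\big)&=h(y^\circ\mid D_i,x_i,Y_s)+\Gamma_i(s)\\
&\le h_Z(N_0)+C\omega(\delta/n)+C\delta+o(1).
\end{aligned} \tag{24}
$$

The quantity $\sigma^2+\bar\ell_i(s)$ is the error in predicting $y^\circ$ from $(D_i,x_i,Y_s)$. The error in predicting $y_i$ from the same data exceeds it by at most $C\omega(\delta/n)+o(1)$.

It remains to remove the signal. Let $\hat y_1$ and $\hat y_0$ be the posterior means of $y_i$ with and without $Y_s$. Removing the signal raises the error by $\mathbb E\hat y_1^2-\mathbb E\hat y_0^2$. Let $\mathbb P'$ be the law that makes $y_i$ and $Y_s$ independent given $(D_i,x_i)$, keeping their conditional marginals. The increase in error equals

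$$
\mathbb E[y_i\hat y_1]-\mathbb E'[y_i\hat y_1].
$$

Under both laws, $y_i\hat y_1$ has second moment at most $\mathbb Ey_i^4\le C$. Also, $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$ is at most the relative entropy of $\mathbb P$ with respect to $\mathbb P'$, which is $I(y_i;Y_s\mid D_i,x_i)$. By Cauchy–Schwarz and (23), the increase is at most $C\sqrt\delta+o(1)$.

For large $Z$ we have $i\le(nT_0+2)Z$. Combine (20) with (24), use the monotonicity of $R_Z$, and let $\delta\to0$. This gives

$$
\limsup_ZR_Z\big(\lceil(nT_0+2)Z\rceil\big)\le Re^{2\varepsilon}.
$$

Since $\varepsilon$ is arbitrary and $R_Z$ is nonincreasing, this bound and (22) prove the theorem. □

### A.5 Proofs of Theorem 2 and Corollary 1

By (19), each $\mathcal I_j$ is a limit of concave nondecreasing functions that vanish at zero and have slopes at most $a_j$. It inherits these properties. Hence $v_j(s)=a_j-\mathcal I_j(s)/s$ is nonnegative and nondecreasing. So is

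$$
A_j(s)\equiv\mathcal I_j(s)-s\,\mathcal I_j'(s+).
$$

Substituting $s=n/r$ in (5) gives $\log R=\min_{s>0}\Phi(s)$, where

$$
\Phi(s)=\log\frac ns-1+\frac{G(s)}n,\qquad G(s)=\sigma^2s+\mathcal I(s)=s\Big(1-\sum_jt_jv_j(s)\Big). \tag{25}
$$

At a minimizer, $\Phi'(s-)\le0\le\Phi'(s+)$. Since $G$ is concave, both derivatives vanish, and

$$
s\,G'(s+)=n. \tag{26}
$$

In particular, all minimizers lie in $[n,n/\sigma^2]$. Let $s^*$ be the largest.

**Part 1.** We have $\partial\Phi/\partial\log n=1-G(s)/n$ and $\partial\Phi/\partial t_j=-sv_j(s)/n$. Both are continuous and nonincreasing in $s$. By Danskin's (1967) theorem, the right derivative of the minimum is the smallest derivative of $\Phi$ among the minimizers. It is therefore attained at $s^*$, and

$$
\eta=\frac{G(s^*)}n-1,\qquad R=\frac n{s^*}e^\eta,\qquad\frac{\partial V}{\partial t_j}=R\,\frac{s^*v_j(s^*)}n=e^\eta v_j(s^*). \tag{27}
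$$

This proves (6). By (26),

$$
\eta=\frac1n\sum_jt_jA_j(s^*)\ge0. \tag{28}
$$

**Part 2.** Let $t'\ge t$ and $s<s^*(t)$. Since each $sv_j(s)$ is nondecreasing,

$$
\Phi(s;t')-\Phi(s^*(t);t')\ge\Phi(s;t)-\Phi(s^*(t);t)\ge0.
$$

Thus $s^*(t')\ge s^*(t)$. By (28), $\eta$ is also nondecreasing in $t$. Both factors of $e^\eta v_j(s^*)$ are therefore nonnegative and nondecreasing in $t$. Since $V$ is locally Lipschitz, integrating one coordinate at a time gives the stated inequality.

**Part 3.** By (25) and (27), $\sum_jt_jv_j(s^*)=1-(1+\eta)Re^{-\eta}$. Hence

$$
\sum_jt_j\frac{\partial V}{\partial t_j}=e^\eta-(1+\eta)(1-V). \tag{29}
$$

Dividing by $V$ gives (7). □

*Proof of Corollary 1.* The lower bound follows from part 2 and $V(n,0)=0$. Part 2 also gives

$$
V(n,t)-V(n,t^A)\le\sum_jt_j^B\frac{\partial V}{\partial t_j}(n,t),
$$

and the same inequality with $A$ and $B$ exchanged. Add the two, use (29), and subtract $V$. □

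### A.6 Proof of Proposition 1

Put $a=1-\varepsilon$, with $\varepsilon<1/2$. The unrecorded covariates contribute i.i.d. Gaussian noise independent of the coefficients. Hence $V_Z(t)=at-L_Z(t)+o(1)$, where $L_Z(t)\ge0$ is the total mean squared error about the recorded coefficients, divided by $Z$.

At $t=1/2$ the noise variance is at least $1/2$. Even if all other recorded coefficients are revealed, each coefficient is observed through a Gaussian signal whose limiting precision is at most $2n$. Thus $\liminf_ZL_Z(1/2)\ge c_n>0$, with $c_n$ independent of $\varepsilon$.

At $t=1-\varepsilon$ the noise variance is at most $2\varepsilon$ for large $Z$. Consider least squares over vectors with entries $\pm\sqrt a$. A candidate with $\delta Z$ wrong signs changes the fitted values by a vector $\xi$ with i.i.d. $\mathcal N(0,4a\delta)$ entries. It fits at least as well as the truth with probability at most

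$$
\mathbb Ee^{-|\xi|^2/(16\varepsilon)}\le\big(1+\delta/(4\varepsilon)\big)^{-N/2}.
$$

There are at most $e^{Z\delta\log(e/\delta)}$ such candidates. For small $\varepsilon$,

$$
\frac n2\log\Big(1+\frac\delta{4\varepsilon}\Big)\ge2\delta\log\frac e\delta\qquad\text{for all }\delta\in[\varepsilon^2,1].
$$

Indeed, for $\delta\le\sqrt\varepsilon$, concavity makes the left side at least $\frac{n\delta}{2\sqrt\varepsilon}\log(1+\frac1{4\sqrt\varepsilon})$, while the right side is at most $2\delta\log(e/\varepsilon^2)$. For $\delta\ge\sqrt\varepsilon$, the left side tends to infinity uniformly as $\varepsilon\to0$, while the right side is at most $2$.

By a union bound, least squares makes at most $\varepsilon^2Z$ sign errors with probability tending to one. Hence $\limsup_ZL_Z(1-\varepsilon)\le4\varepsilon^2$. The gap in the proposition has lower limit at least $2\varepsilon c_n-4\varepsilon^2$, which is positive for small $\varepsilon$. □

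### A.7 Proof of Proposition 2

**Part 1.** By (2), $\mathcal I_j=\lambda_j(q_j-1)$ and $\mathcal I_j'=a_j/q_j$. Condition (26) reads

$$
n=s\Big(\sigma^2+\sum_j\frac{t_ja_j}{q_j}\Big).
$$

The right side is smooth with a positive derivative, so $s^*$ is unique, smooth and increasing in $n$.

Evaluate everything at $s^*$. Put $\pi_j=st_ja_j/(nq_j)$, so that $0<\sum_j\pi_j<1$, and put $\gamma=-s^2\mathcal I''(s)/n$. Direct calculation from (28) gives

$$
\eta=\sum_j\pi_j\eta_j,\qquad\gamma=\sum_j\pi_j\gamma_j,\qquad\eta_j=\frac{q_j-1}{q_j+1},\qquad\gamma_j=\frac{q_j^2-1}{2q_j^2}.
$$

Thus $0<\eta<1$. Differentiating (26) and (28) gives

$$
\frac{d\log n}{d\log s}=1-\gamma,\qquad\frac{d\eta}{d\log n}=\frac\gamma{1-\gamma}-\eta .
$$

Since $n\,\partial R/\partial n=-\eta R$, it follows that

$$
\frac{n^2}R\frac{\partial^2R}{\partial n^2}=(1+\eta)^2-\frac1{1-\gamma}. \tag{30}
$$

For every type,

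$$
(1+\eta_j)^2(1-\gamma_j)=\frac{2(q_j^2+1)}{(q_j+1)^2}>1.
$$

The function $\gamma\mapsto(1-\gamma)^{-1/2}-1$ is convex and vanishes at zero. Jensen's inequality therefore gives $\eta>(1-\gamma)^{-1/2}-1$. By (30), $R$ is strictly convex in $n$.

**Part 2.** With one type, put $\kappa=(1-\sigma^2)/\sigma^2$. Then $\pi_1=\kappa/(q+\kappa)$, and (27) gives

$$
\log\frac{\partial V}{\partial t}=\log a+\log\frac{q-1}{q+1}+\frac{\kappa(q-1)}{(q+1)(q+\kappa)}.
$$

As $n$ rises from $0$ to $\infty$, $q$ rises from $1$ to $\infty$. Differentiate in $q$ and multiply by the positive factor $(q+1)(q+\kappa)^2/(q-1)$. The result is

$$
\frac{2(q+\kappa)^2}{(q-1)^2}+\frac{2\kappa(q+\kappa)}{q^2-1}-\kappa .
$$

This expression decreases strictly from $+\infty$ to $2-\kappa$. It is always positive if $\kappa\le2$, and it changes sign exactly once otherwise. Finally, $\kappa\le2$ if and only if $\sigma^2\ge1/3$. □

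### A.8 Proof of Proposition 3

Write (5) as

$$
\log R=\min_{s>0}\Big\{\log\frac ns-1+\frac{\sigma^2s+\mathcal I(s)}n\Big\}.
$$

**Part 1.** By hypothesis, $\mathcal I(s)\ge n^*\log s-C$. At $n=n^*$ this gives $\log R\ge\log n^*-1-C/n^*$ for every $\sigma^2$. The bound extends to smaller flows, because $c$ is nonincreasing and so (5) is nonincreasing in $n$.

For $n>n^*$, choose $s=1/\sigma^2$. Then $\log R\le(1-n^*/n)\log\sigma^2+O(1)$, which tends to $-\infty$ as $\sigma^2\to0$.

**Part 2.** The band-limited case follows from (3). In (4), as $\zeta\to0$, the numerator is $\log(1/\zeta)+O(1)$ and the denominator is $1/\zeta+O(\log(1/\zeta))$. Hence $s\,c_j(s)=2\lambda_j\log s+O(1)$ as $s\to\infty$. On bounded intervals, $0\le s\,c_j(s)\le a_js$ is bounded.

**Part 3.** Here $t=a=1$, so $\mathcal I(s)=n^*\log(1+s/n^*)$. As $\sigma^2\downarrow0$, the minimum decreases to the infimum at $\sigma^2=0$. For $z<1$, this infimum is attained at $s=n^*z/(1-z)$. The limit of $R$ is therefore

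$$
R_0(z)=\frac{(1-z)^{1-1/z}}e .
$$

It tends to $1$ as $z\to0$ and to $1/e$ as $z\to1$. Differentiating twice gives

$$
\frac{z^2R_0''(z)}{R_0(z)}=\left(\frac{\log(1-z)}z\right)^2-\frac1{1-z}.
$$

The right side is negative, because the logarithmic mean of $1$ and $1-z$ exceeds their geometric mean. Thus $1-R_0$ is strictly convex. It is nonnegative and starts from zero, so it is increasing. The limit for $n>n^*$ follows from part 1. □
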